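# On the Initial Vector in Optimizing the Random Satisfiability (SAT) Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The *UniSAT7* model replaces a *CNF* formula by a real polynomial whose zeros give the satisfying assignments. We ask from which initial vectors a solution can be reached by descent. The formula is random, with $m$ variables, $n$ clauses, and fixed clause length $l\ge3$ and density $n/m$. All results hold with high probability. For $1\le n/m\le 2^l/(8l)$, the lowest pass between the origin and the solutions has height $n^2/m$, up to factors polynomial in $l$. Let the initial vector lie in $[-1,1]^m$, be independent of the formula, and have mean square coordinate $q$. Then the density at which non-increasing paths to a solution cease to exist is $(1+q)^l$, again up to factors polynomial in $l$. For the origin it lies between two absolute constants. In contrast, from a vertex chosen independently of the formula, the coordinate descent algorithm $SAT14.7$ finds a solution in $O(\log m)$ sweeps up to density $2^l/(24l)$. The last result assumes exact arithmetic, and that a coordinate is left unchanged when the objective is constant in it.

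**Keywords** satisfiability problem, random formula, coordinate descent, initial vector, mountain pass

## 1 Introduction

Gu, Gu and Du [1] studied the *UniSAT7* objective $f_1$, a sum of squared clause polynomials, and a penalized version $f$. They obtained convergence ratios for descent methods near a solution. They also estimated the number of iterations needed from the origin, assuming that the local ratio holds from the first step. For their algorithm $SAT14.7$ they expected a logarithmic number of sweeps, provided that it does not get stuck. The algorithm leaves the initial vector unspecified.

This raises a question. *From which initial vectors, chosen without looking at the formula, is there any downhill route to a solution?* The origin looks like a good choice. It favors no assignment, and $f_1=n$ there, whereas $f_1$ is about $2^ln$ at a typical vertex of the cube.

We answer the question for random formulas, where a low initial value turns out to be a handicap. The origin lies in a crater whose rim has height roughly $n^2/m$. A vector $\mathbf y_0\in[-1,1]^m$ with mean square coordinate $q$ has value about $n(1+q)^l$. Up to factors polynomial in $l$, a downhill route exists exactly when this value is above the rim, that is, when the density $\alpha=n/m$ is below $(1+q)^l$ (Theorem 11). The following special cases hold with high probability.

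| Initial vector | A downhill route exists | None exists |
|---|---|---|
| origin | $\alpha\le0.9$ | $\alpha\ge10^9$ |
| uniform in $[-1,1]^m$ | $\alpha\le(4/3)^l/(9l)$ | $\alpha\ge10^9\,l^3(4/3)^l$ |
| vertex | $\alpha\le2^l/(8l)$ | $\alpha\ge2^l\ln2$ (unsatisfiable) |

A given algorithm need not follow a route that exists. We therefore also analyze $SAT14.7$ itself, in exact arithmetic and with the tie rule of Section 3. From a vertex, it succeeds within $160\ln m$ sweeps with high probability when $\alpha\le2^l/(24l)$ (Theorem 15).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 treats the rim and the critical density. Section 5 treats $SAT14.7$, and Section 6 lists what remains open.

## 2 Previous Work

The related results fall into three groups.

- *Continuous formulations.* The *UniSAT* models are due to Gu [2], and the closest work to ours is the local analysis in [1]. Zhang *et al.* [3] study squared formulations with an adjustable penalty. Kyrillidis *et al.* [4] and Karalias *et al.* [5] use the unsquared, multilinear objective. The latter give sufficient conditions for convergence and exhibit traps caused by symmetries of the formula. We know of no earlier proof of success or failure for descent on *UniSAT7* on uniformly random formulas.

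- *Discrete algorithms on random formulas.* For large $l$, solutions exist up to density $(1-o(1))2^l\ln2$ [6]. Rules that favor short clauses work up to order $2^l/l$ [7,8]. WalkSAT was proved to work up to $2^l/(25l)$ for large $l$ [9]. The density $(1-o(1))2^l\ln l/l$ is reached in [10], with lower-order improvements in [11], and low-degree algorithms fail a constant factor above it [12]. Theorem 15 slightly exceeds the guarantee of [9] and holds for every $l\ge3$. It does not reach [10,11]. Our obstruction, for fixed $q<1$, appears at densities exponentially smaller than all of these.

- *Borrowed techniques.* The path in Theorem 7 adapts the short-clause rules and the queueing analysis of [7,8]. The counting in Lemma 13 is in the spirit of Moser's encoding argument [13]. The dimension count in Lemma 9 resembles linear-algebra proofs of Tarsi's lemma on minimal unsatisfiable formulas [14].

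## 3 The *UniSAT7* Model on Random Formulas

Write a literal as $(j,\sigma)$, with $\sigma=1$ for $x_j$ and $\sigma=-1$ for $\bar x_j$. For a clause $C$ and a vector $\mathbf y$ in the real space $E^m$, put

$$\rho_C(\mathbf y)=\prod_{(j,\sigma)\in C}(1-\sigma y_j).$$

The objectives of [1] for a formula $F$ are

$$f_1(\mathbf y)=\sum_{C\in F}\rho_C(\mathbf y)^2,\qquad f(\mathbf y)=f_1(\mathbf y)+\sum_{j=1}^m(y_j^2-1)^2 .$$

The *cube* is $[-1,1]^m$, and a *solution* is a vertex of the cube at which $f_1=0$. If $f_1(\mathbf y)<1$, the signs of $\mathbf y$ give a solution [1]. This inequality is the stopping test of $SAT14.7$.

The random formula has $n=\alpha m$ independent clauses, each with $l$ distinct uniform variables and uniform signs. We fix $l\ge3$ and $\alpha$, and let $m\to\infty$. Implied constants may depend on $l$ and $\alpha$, and "w.h.p." means with probability tending to one.

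Some calculations use the *slot model*, in which the $ln$ positions of the formula hold independent uniform literals. Our model is the slot model conditioned on no clause repeating a variable. This event has probability bounded away from zero, so bounds on failure probabilities carry over at the cost of a constant factor.

For $\mathbf y$ in the cube, let

$$q=\frac1m\sum_jy_j^2,\qquad M(\mathbf y)=(1+q)^l .$$

For a uniform literal, $X=1-\sigma y_j$ lies in $[0,2]$, is symmetric about 1, and has variance $q$. In the slot model, $\rho=\rho_C(\mathbf y)$ is a product of $l$ independent copies of $X$. Hence

$$\mathbb E\rho=1,\qquad \mathbb E\rho^2=M(\mathbf y).\tag{1}$$

As a function of one coordinate, $f_1$ is convex. It equals $A(1-y_j)^2+B(1+y_j)^2$ plus a constant, where $A,B\ge0$ come from the clauses containing $x_j$ and $\bar x_j$, respectively. A *visit* to $j$ sets $y_j$ to the minimizer $(A-B)/(A+B)$. If $A=B=0$, we leave $y_j$ unchanged; this tie rule is not specified in [1]. A clause is *open* if $\rho_C\ne0$, and *closed* otherwise.

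**Lemma 1.** *(a) If no open clause contains $j$, a visit to $j$ changes nothing.*

*(b) After a visit to $j$, either no open clause contains $j$, or $|y_j|<1$ and each of $x_j,\bar x_j$ lies in an open clause.*

*Proof.* In (a), the terms involving $y_j$ vanish, so $y_j$ is already a minimizer. It is the only one unless $A=B=0$. The two cases in (b) are $AB=0$ and $AB>0$. □

**Definition 2.** *A descent path is a continuous path in $E^m$ along which $f_1$ is non-increasing. The pass height $H(F)$ is the infimum, over all paths from the origin to a solution, of the maximum of $f_1$ on the path.*

## 4 The Pass Height and the Critical Density

The main results of this section are two bounds on $H(F)$, from which the critical density follows. We need two standard inequalities.

**Proposition 3** (Vapnik's inequality [15], with Sauer's lemma). *Let $\mathcal A$ be a family of subsets of a finite probability space with measure $\mu$, of VC dimension at most $d\le2n$. Let $\mu_n$ be the empirical measure of $n$ independent samples, and let $\varepsilon>0$. With probability at least $1-4(2en/d)^de^{-n\varepsilon^2/4}$, every $S\in\mathcal A$ satisfies $\mu_n(S)\ge\mu(S)-\varepsilon\sqrt{\mu(S)}$.*

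**Proposition 4** (Efron–Stein [16, Theorem 3.1]). *Let $Z,Z_1,\dots,Z_l$ be bounded functions of independent variables $X_1,\dots,X_l$, where $Z_k$ does not depend on $X_k$. Then $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$.*

For $t\ge1$ and $\mathbf y$ in the cube, define in the slot model

$$\Phi(\mathbf y)=\mathbb E\frac{\rho^2}{\rho+t}.$$

This function is continuous and does not depend on the formula. The set $\Phi=1/2$ will serve as the rim. By (1),

$$1-\Phi(\mathbf y)=\mathbb E\frac{\rho t}{\rho+t}.\tag{2}$$

**Lemma 5.** *If $\Phi(\mathbf y)=1/2$, then $\mathbb E[\min(\rho,t)^2]\ge t/(4+8\ln t)$.*

*Proof.* We first bound $q$. Since $\sqrt{1+y}+\sqrt{1-y}\le2-y^2/4$, we have $\mathbb E\sqrt X\le e^{-q/8}$. From (2) and $\rho+t\ge2\sqrt{\rho t}$,

$$\tfrac12\le\tfrac12\sqrt t\;\mathbb E\sqrt\rho\le\tfrac12\sqrt t\,e^{-lq/8}.$$

Thus $lq\le4\ln t$.

Write $\rho=X_1\cdots X_l$, and let $Q$ be the probability measure with density $\rho$. Under $Q$ the $X_k$ are still independent and identically distributed. Put $\phi(u)=u/(u+t)$ and

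$$J_k=\mathbb E_Q\big[\phi(X_1\cdots X_k)\,(1-\phi(X_1\cdots X_k))\big]=\mathbb E\,g(X_1\cdots X_k),\qquad g(u)=\frac{tu^2}{(u+t)^2}.$$

The function $g$ is increasing and $\Pr(X_l\ge1)\ge1/2$, so $J_{l-1}\le2J_l$. Also $\mathbb E_Q\phi(\rho)=\Phi(\mathbf y)=1/2$, so $\operatorname{Var}_Q\phi(\rho)=1/4-J_l$.

For $u,x\ge0$,

$$x\,(\phi(ux)-\phi(u))^2=(x-1)^2\,\frac{uxt}{(ux+t)^2}\,\frac{ut}{(u+t)^2}\le\frac{(x-1)^2}4\,\phi(u)(1-\phi(u)).$$

Apply Proposition 4 under $Q$ to $Z=\phi(\rho)$, with $Z_k$ obtained by omitting the factor $X_k$. The leading $x$ above is the density of that factor under $Q$. We get

$$\frac14-J_l\le\frac{lq}4J_{l-1}\le\frac{lq}2J_l .$$

Hence $J_l\ge1/(4+2lq)\ge1/(4+8\ln t)$. Finally, $t\,g(\rho)\le\min(\rho,t)^2$. □

**Theorem 6.** *Let $\alpha\ge1$ and $h=\alpha/(6144\ln^3(e\alpha))$. With probability $1-O(e^{-m})$ the following holds. If a path in $E^m$ starts at a point $\mathbf y$ of the cube with $M(\mathbf y)\le h$, and $f_1<nh$ along it, then $f_1\ge n/25$ along it. Moreover,*

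$$H(F)\ge\frac{n^2}{6144\,m\ln^3(e\alpha)}.$$

*Proof.* If $h<1$, the first claim is empty and the second follows from $f_1(\mathbf 0)=n$. So let $h\ge1$. Put $\Lambda=\ln(e\alpha)$ and $t=32\Lambda h=\alpha/(192\Lambda^2)$. Then $1\le t\le\alpha$.

Consider the sets of clauses $\{C:\rho_C(\mathbf y)>u\}$, for $\mathbf y\in(-1,1)^m$ and $u>0$. Membership means

$$\sum_{(j,\sigma)\in C}\Big(\ln(1-\sigma y_j)-\frac{\ln u}l\Big)>0 .$$

This is a homogeneous linear inequality in the $2m$ literal multiplicities of $C$. The family therefore has VC dimension at most $2m$.

Use Proposition 3 with $\varepsilon^2=12\Lambda/\alpha$, together with $\varepsilon\sqrt\mu\le(\mu+\varepsilon^2)/2$. Except with probability $4e^{-m\Lambda}$, all these sets satisfy $\mu_n\ge\mu/2-6\Lambda/\alpha$. Integrating against $pu^{p-1}du$ over $[0,t]$ gives

$$\frac1n\sum_{C\in F}\rho_C(\mathbf y)^p\ge\frac12\mathbb E[\min(\rho,t)^p]-\frac{t^{p-1}}{32\Lambda},\qquad p=1,2.\tag{3}$$

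By continuity, (3) holds on the whole cube.

Where $\Phi=1/2$, Lemma 5 and the case $p=2$ give

$$\frac{f_1}n\ge\frac t{16\Lambda}-\frac t{32\Lambda}=h .$$

Where $\Phi\le1/2$, equation (2) gives $\mathbb E\min(\rho,t)\ge1/2$. The case $p=1$ then gives $\frac1n\sum_C\rho_C\ge1/5$, and so $f_1\ge n/25$ by Cauchy–Schwarz.

Now take a path as in the statement, and truncate each coordinate to $[-1,1]$. This increases no $|1\pm y_j|$, so it does not increase $f_1$. The truncated path starts where $\Phi\le M(\mathbf y)/t<1/2$, and it cannot meet $\Phi=1/2$. Hence $f_1\ge n/25$ on it, and therefore on the original path. Taking $\mathbf y=\mathbf 0$ gives $H(F)\ge nh$. □

The next theorem shows that $n^2/m$ is the correct scale.

**Theorem 7.** *If $1/2\le\alpha\le2^l/(8l)$, then w.h.p. some path from the origin to a solution satisfies $f_1\le3l\,n^2/m$ throughout.*

*Proof.* Let $K$ be the least integer with $2^K\ge2\alpha l$. Then $2\le K\le l-2$.

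Starting at the origin, we set one zero coordinate to $\pm1$ in each of $m$ steps. A clause joins a first-in, first-out queue when it first has at least $K$ false literals and no true one. At each step, remove the head of the queue, if there is one. If that clause has an unassigned slot, *force* its first such slot by making the literal there true. In all other cases, make a random unassigned literal true.

Work in the slot model, and reveal a slot only when it is assigned. Before step $\tau$, the unrevealed slots hold independent uniform literals on the $m-\tau+1$ unassigned variables. Each of them, apart from a forced one, is assigned at this step independently with probability $1/(m-\tau+1)$, and is then equally likely to be true or false.

We may therefore give each slot an independent uniform time in $\{1,\dots,m\}$ and an independent fair truth value. The slot receives that value at that time, unless it is forced at that step or earlier. Forcing affects only clauses that have already joined the queue, so clauses join independently of one another.

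To join at step $\tau$, a clause needs a slot with time $\tau$, and its $K$ earliest slots must be false (break ties by position). This has probability at most $(l/m)2^{-K}$. So the expected number of arrivals per step is at most $1/2$.

Let $w=\lceil\ln^2m\rceil$. W.h.p. both of the following hold.

1. Fewer than $w$ clauses join during any $w$ consecutive steps, by the Chernoff bound.
2. No clause has three slot times in an interval of length $w$, since the expected number of such clauses is $O(w^2/m)$.

By the first property, the queue is never nonempty after each of $w$ consecutive steps, and it always holds fewer than $w$ clauses. A clause that joins at step $a$ has $a$ as its $K$-th slot time. By the second property, its $(K+2)$-th slot time exceeds $a+w$. It is therefore removed while it still has an unassigned slot, and is satisfied. A clause that never joins ends with a true literal. So the final vertex is a solution.

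Consider $f_1$ after a fixed step. Removed clauses contribute nothing, and queued clauses contribute at most $4^lw$ in total. A clause that has not joined contributes $4^k$ if it has exactly $k<K$ assigned slots, all false, and contributes 0 otherwise. These contributions are independent and bounded, with mean at most

$$\max_{k<K}4^k2^{-k}=2^{K-1}<2\alpha l .$$

By Hoeffding's inequality and a union bound, w.h.p. $f_1\le3l\alpha n$ after every step. For formulas without repeated variables in a clause, convexity in each coordinate extends the bound to the segments between steps. □

The path just built may go uphill. The next lemma removes the climbs from any path that never rises above its initial value.

**Lemma 8.** *Suppose no variable occurs in every clause. If a path from $\mathbf a$ to $\mathbf b$ satisfies $f_1\le f_1(\mathbf a)$ throughout, then there is a descent path from $\mathbf a$ to $\mathbf b$.*

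*Proof.* Let $L_c=\{f_1\le c\}$ and $U_c=\{f_1\ge c\}$, as subsets of $E^m$.

First, $U_c$ is path-connected. Given two of its points, choose $R\ge2$ so that both lie in $[-R,R]^m$ and $(R-1)^{2l}\ge c$. By convexity, we can move each coordinate in turn to $R$ or $-R$ without decreasing $f_1$. This takes both points to vertices of $[-R,R]^m$. Every edge of that box lies in $U_c$, because some clause omits the coordinate that varies on the edge.

The closed semialgebraic sets $L_c$ and $U_c$ are subcomplexes of a triangulation of $E^m$ [17]. Since $H_1(E^m)=0$, the Mayer–Vietoris map

$$H_0(L_c\cap U_c)\to H_0(L_c)\oplus H_0(U_c)$$

is injective. Hence two points of the level set $\{f_1=c\}$ that are joined in $L_c$ are also joined within the level set.

We may take the given path $\gamma:[0,1]\to L_{f_1(\mathbf a)}$ to be semialgebraic. The function $G(s)=\max_{s'\ge s}f_1(\gamma(s'))$ is continuous and non-increasing. The set where $f_1(\gamma(s))<G(s)$ contains neither 0 nor 1, and is a finite union of disjoint open intervals. On each interval $G$ has a constant value $c$, and $f_1\circ\gamma=c$ at both ends. Replace that piece of $\gamma$ by a path in $\{f_1=c\}$. Along the new path, $f_1=G$. □

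For low densities we use a different argument. A formula is *matched* if every set of $k$ clauses involves at least $k$ variables.

**Lemma 9.** *For a matched formula, every local minimum of $f_1$ on the cube has value 0.*

*Proof.* Suppose that the set $R$ of open clauses at a local minimum $\mathbf y$ is nonempty, and let $V$ be its set of variables. Visits do not change $\mathbf y$, so Lemma 1(b) gives $|y_j|<1$ for $j\in V$. Closed clauses therefore stay closed when these coordinates move.

For $C\in R$, define $\mathbf a_C\in E^V$ by $a_{Cj}=-\sigma/(1-\sigma y_j)$ if $(j,\sigma)\in C$, and $a_{Cj}=0$ otherwise. Stationarity gives $\sum_{C\in R}\rho_C^2\,\mathbf a_C=0$. These vectors thus have rank less than $|R|\le|V|$, and some nonzero $\mathbf d\in E^V$ is orthogonal to all of them. For small $\varepsilon>0$ and $C\in R$,

$$\ln\frac{\rho_C(\mathbf y+\varepsilon\mathbf d)}{\rho_C(\mathbf y)}=\sum_j\ln(1+\varepsilon a_{Cj}d_j)\le\varepsilon\sum_ja_{Cj}d_j=0 .$$

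The inequality is strict for every clause of $R$ that meets the support of $\mathbf d$. This contradicts local minimality. □

**Proposition 10** [18]. *If $\alpha\le0.9$, then w.h.p. $\alpha m$ independent uniform triples from $\{1,\dots,m\}$ have a system of distinct representatives.*

We can now locate the critical density.

**Theorem 11.** *Let $\mathbf y_0$ be a point of the cube chosen independently of $F$, and let $M=M(\mathbf y_0)$.*

*(a) Suppose $\alpha\ge10^9M\ln^3(eM)$. With probability $1-e^{-\Omega(m)}$, every path from $\mathbf y_0$ on which $f_1\le f(\mathbf y_0)$ has $f_1\ge n/25$ throughout. In particular, no descent path from $\mathbf y_0$ reaches a solution.*

*(b) Suppose $\alpha\le\max\{0.9,\;M/(8l)\}$. Then w.h.p. some descent path from $\mathbf y_0$ reaches a solution.*

*Proof.* (a) Put $u=\ln(eM)\ge1$. At $\alpha=10^9Mu^3$ we have $\ln(e\alpha)\le22u$, so the number $h$ of Theorem 6 is at least $15M$. For larger $\alpha$ it only increases. By (1) and Hoeffding's inequality,

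$$f(\mathbf y_0)\le2nM+m<nh$$

with probability $1-e^{-\Omega(m)}$. Apply Theorem 6.

(b) W.h.p. no variable occurs in every clause. By Lemma 8, it suffices to reach a solution within $\{f_1\le f_1(\mathbf y_0)\}$.

Let $\alpha\le0.9$. By Proposition 10, applied to the first three variables of each clause, $F$ is matched w.h.p. Intersect $\{f_1\le f_1(\mathbf y_0)\}$ with the cube, and take the component containing $\mathbf y_0$. As a component of a compact semialgebraic set, it is compact, path-connected and relatively open. A minimizer of $f_1$ on it is therefore a local minimum on the cube, and has value 0 by Lemma 9. Moving its fractional coordinates to 1 keeps every clause closed and ends at a solution.

Now let $0.9<\alpha\le M/(8l)$. Then $M>7l$, so $q$ is bounded away from zero. The coefficients of the polynomial $P(s)=f_1(s\mathbf y_0)/n$ are averages of bounded independent variables. W.h.p., $P$ and $P'$ are therefore uniformly within $o(1)$ of $(1+qs^2)^l$ and its derivative on $[0,1]$. So $P$ increases on $[1/2,1]$ and is below $P(1)$ on $[0,1/2]$.

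Follow the segment from $\mathbf y_0$ to the origin, and then the path of Theorem 7, which applies because $M\le2^l$. On the second part, $f_1\le3Mn/8<f_1(\mathbf y_0)$. □

Part (a) covers every method that changes one coordinate at a time without increasing $f_1$, or without increasing $f$. Indeed, convexity gives $f_1\le f(\mathbf y_0)$ on the segments between iterates. Thus, for $\alpha\ge10^9$, coordinate descent on $f$ from the origin w.h.p. never gets below $n/25$, whatever the selection rule. The assumption behind the iteration estimate for that method in [1] fails on these formulas, although they are satisfiable when $l$ is large.

## 5 The $SAT14.7$ Algorithm

A *sweep* of $SAT14.7$ visits $1,\dots,m$ in order. The algorithm stops when $f_1<1$, and restarts when a sweep fails to lower $f_1$. After polynomially many restarts it resorts to enumeration.

**Corollary 12.** *W.h.p. $SAT14.7$ resorts to enumeration if it starts at the origin and $\alpha\ge10^9$. The same holds if its initial vectors are uniform in the cube and $\alpha\ge10^9\,l^3(4/3)^l$.*

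*Proof.* At the origin $M=1$. A uniform vector has $M\le1.1(4/3)^l$ with probability $1-e^{-\Omega(m)}$, and then $M\ln^3(eM)\le l^3(4/3)^l$. Apply Theorem 11(a) and a union bound over the restarts. □

Now start at a vertex. By the symmetry of the signs, we may take $(1,\dots,1)$. For the analysis, let the sweeps continue forever. Time $\tau$ means the moment after the $\tau$-th visit.

A variable becomes *touched* at its first visit just before which some open clause contains it. Its *owner* is the open clause of least index that contains it just before that visit. An untouched variable has value 1 by Lemma 1(a), so every variable occurs negatively in its owner.

Let $\Gamma_\tau$ be the bipartite occurrence graph between the clauses that have been open at some time up to $\tau$ and the variables touched by time $\tau$. These graphs increase to a final graph $\Gamma$.

**Lemma 13.** *If $\alpha\le2^l/(24l)$, then w.h.p. every component of $\Gamma$ has fewer than $40\ln m$ clauses and at most one cycle.*

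*Proof.* Consider a component of some $\Gamma_\tau$, with clause set $S$ of size $v\ge2$. Call an edge *extra* unless it joins a variable to its owner. Suppose that there are $k$ extra edges, of which $p$ are positive occurrences. Connectedness gives $k\ge v-1$, and there is at most one cycle exactly when $k\le v$.

Every positive slot of $S$ is an extra edge. Indeed, its clause has been open, so its variable has left the value 1 and is touched.

The component has at most $v+p$ variables. To see this, let $j$ be a variable with no positive edge. By Lemma 1(b), the visit that touched $j$ closed its owner, and so set $y_j=-1$. By Lemma 1(a), this value persists up to time $\tau$. The owner stays closed and acquires no further variable. So each clause owns at most one such $j$.

We encode the formula by the following data:

1. the indices of the clauses in $S$, and all clauses outside $S$;
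2. the positions and signs of the $k$ extra slots;
3. the variables in the other slots of $S$, all of which are negative;
4. for each extra slot, the rank of its variable in the order in which the variables owned by $S$ are touched. This rank is at most $v+p$.

The formula can be recovered by simulating the algorithm. We maintain that the slots still unknown are exactly the extra slots holding untouched variables. Those variables have value 1 and the signs are known, so the decoder knows every factor of every clause.

When a touched variable is visited, all its occurrences are known, and the visit can be carried out. Suppose an untouched variable $j$ is visited. If some open clause contains $j$, the decoder sees $j$ in its owner, because that slot is not extra. It recognizes the owner as the first open clause in which it sees $j$. If the owner is in $S$, the decoder computes the rank of $j$ and fills in the extra slots with that rank. If the owner is outside $S$, no extra slot holds $j$. In both cases the visit can now be carried out. If no open clause contains $j$, nothing changes. All slots are filled by time $\tau$, and the decoder does not need to know $\tau$.

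There are $\Omega((2m)^{l n})$ equally likely formulas. Counting codes, the probability that a component with parameters $v,k$ ever occurs is at most

$$O(1)\binom nv2^{-lv}\binom{lv}k m^{-k}\sum_{p=0}^k\binom kp(v+p)^k.\tag{4}$$

Since $v\le k+1$, we have $(v+p)^k\le e\,k^k(1+p/k)^k$. The inequality $1+z\le\frac53e^{(3z-2)/5}$ then bounds the sum by

$$e\,k^k\Big(\tfrac53\big(e^{-2/5}+e^{1/5}\big)\Big)^k\le e\,(3.16\,k)^k .$$

Put $x=lv/m$. Then $\binom nv2^{-lv}\le(e/(24x))^v$ and $\binom{lv}k(k/m)^k\le(ex)^k$. So (4) is at most

$$O(1)\,\theta^v(3.16\,e\,x)^{k-v},\qquad\theta=3.16\,e^2/24<0.973 .$$

For $v\le\ln^3m$ we have $x=o(1)$. The sum over $40\ln m\le v\le\ln^3m$ and $k\ge v-1$ is $O(m\,\theta^{40\ln m})=o(1)$. The sum over $v<40\ln m$ and $k\ge v+1$ is $O(1/m)$.

It remains to exclude larger components. At time 0 the components are single clauses. W.h.p. every variable lies in at most $\ln m$ clauses. One visit then adds at most $\ln m$ clauses and merges $O(\ln m)$ components. The first component to reach $40\ln m$ clauses would thus have $O(\ln^2m)$ clauses, which has been excluded. □

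**Lemma 14.** *If a component of $\Gamma$ has $v$ clauses and at most one cycle, then all its clauses are closed from time $4vm$ on.*

*Proof.* The proof is given in the Appendix. □

**Theorem 15.** *Let $l\ge3$ and $\alpha\le2^l/(24l)$. Run $SAT14.7$ in exact arithmetic, with the tie rule of Section 3, from a vertex chosen independently of $F$. Then w.h.p. it finds a solution within $160\ln m$ sweeps and without a restart.*

*Proof.* Clauses outside $\Gamma$ are never open. By Lemmas 13 and 14, uninterrupted sweeps reach $f_1=0$ within the stated number. A visit that moves a coordinate strictly lowers $f_1$. So a sweep that fails to lower $f_1$ starts at a fixed point, which must have $f_1=0$. Hence the stopping test is met before any restart. □

For large $l$, the initial vector has to be nearly a vertex at this density. At $\alpha=2^l/(24l)$, Theorem 11(a) applies to every initial vector in the cube that is independent of $F$ and has $q\le1-9\ln l/l$.

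## 6 Conclusion

On random formulas, the length of the initial vector determines, up to factors polynomial in $l$, the density to which descent on *UniSAT7* is possible. This density is a constant at the origin and has exponential base $4/3$ at a uniform point. From a vertex, $SAT14.7$ achieves the logarithmic number of sweeps expected in [1], up to a density of order $2^l/l$.

The two bounds in Theorem 11 differ by a factor of order at most $l^4$. The constant $10^9$ is not optimized, and the negative results concern satisfiable formulas only when $l$ is large. They do not cover methods that jump over the rim, or that round while $f_1$ is still large. Theorem 11(b) proves that a path exists, and the density that $SAT14.7$ itself reaches from a uniform point remains open.

## References

[1] Gu J, Gu Q P, Du D Z. On optimizing the satisfiability (SAT) problem. *J. Comput. Sci. & Technol.*, 1999, 14(1).

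[2] Gu J. Global optimization for satisfiability (SAT) problem. *IEEE Trans. Knowledge and Data Engineering*, 1994, 6(3): 361–381.

[3] Zhang Z, Wu Fung S, Kyrillidis A, Osher S, Vardi M Y. Thinking out of the box: Hybrid SAT solving by unconstrained continuous optimization. arXiv:2506.00674, 2025.

[4] Kyrillidis A, Shrivastava A, Vardi M Y, Zhang Z. FourierSAT: A Fourier expansion-based algebraic framework for solving hybrid Boolean constraints. In *Proc. AAAI*, 2020.

[5] Karalias N, Peltonen S, Kostin N, Jegelka S. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.

[6] Achlioptas D, Peres Y. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.*, 2004, 17: 947–973.

[7] Chao M T, Franco J. Probabilistic analysis of a generalization of the unit-clause literal selection heuristics for the $k$-satisfiability problem. *Information Sciences*, 1990, 51: 289–314.

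[8] Chvátal V, Reed B. Mick gets some (the odds are on his side). In *Proc. FOCS*, 1992, pp.620–627.

[9] Coja-Oghlan A, Frieze A. Analyzing Walksat on random formulas. arXiv:1106.0120.

[10] Coja-Oghlan A. A better algorithm for random $k$-SAT. *SIAM J. Computing*, 2010, 39: 2823–2864.

[11] Wang C, Yin Y, Yu Y, Zhang Y. Single-site Glauber dynamics samples solutions of random $k$-SAT up to reconstruction. arXiv:2612.37672, 2026.

[12] Bresler G, Huang B. The algorithmic phase transition of random $k$-SAT for low degree polynomials. arXiv:2106.02129.

[13] Moser R A. A constructive proof of the Lovász local lemma. In *Proc. STOC*, 2009, pp.343–350.

[14] Aharoni R, Linial N. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory Ser. A*, 1986, 43: 196–204.

[15] Anthony M, Shawe-Taylor J. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993, 47: 207–217.

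[16] Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press, 2013.

[17] Łojasiewicz S. Triangulation of semi-analytic sets. *Ann. Scuola Norm. Sup. Pisa*, 1964, 18: 449–474.

[18] Fountoulakis N, Panagiotou K. Sharp load thresholds for cuckoo hashing. *Random Structures & Algorithms*, 2012, 41: 306–333.

## Appendix. The Proof of Lemma 14

An *opening* is a triple $(\tau,j,C)$ such that visit $\tau$ is to $j$, and $C$ is closed at time $\tau-1$ and open at time $\tau$. We first show that the component has no opening after time $3vm$.

**Chains of openings.** In an opening, $|y_j|=1$ at time $\tau-1$, and $|y_j|<1$ at time $\tau$ by Lemma 1(b). By Lemma 1(a), some clause $C'\ne C$ containing $j$ is open at time $\tau-1$. It is then also open at time $\tau$.

If $\tau>m$, then $|y_j|=1$ already at time $\tau-m$, so $C'$ was closed at that time by Lemma 1(b). Hence there is an opening $(\tau',j',C')$ with $\tau-m<\tau'<\tau$, and necessarily $j'\ne j$.

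Repeating this argument, every opening ends a chain of openings $(\tau_i,j_i,C_i)$, $1\le i\le r$, such that:

- $\tau_1\le m$ and $0<\tau_{i+1}-\tau_i<m$;
- for $i<r$, the clause $C_i$ is open at times $\tau_i$ and $\tau_{i+1}$;
- $j_1,C_1,j_2,\dots,j_r,C_r$ is a non-backtracking walk in $\Gamma$.

If the component is a tree, the walk is a path. Then $r\le v$ and $\tau_r\le vm$.

Suppose now that the component has one cycle. A vertex off the cycle is a *child* of its neighbor nearer to the cycle. A non-backtracking walk moves toward the cycle, then along it, then away from it; any of these parts may be empty. If $j_r$ is a child of $C_r$, the whole walk moves toward the cycle and is a path. Therefore

$$\text{after time }vm,\text{ no clause is opened by a visit to one of its children.}\tag{5}$$

**Visits to children.** The *successor* of a variable in a clause is the next variable of that clause in the cyclic order of visits. For a child $j$ of a clause $C$, let $N(C,j)$ count the visits to $j$ after time $vm$ just before which $C$ is open. Let $b(j)$ be the number of clauses descending from $j$. We claim that

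$$N(C,j)\le1+b(j).\tag{6}$$

Consider a counted visit. Suppose first that it leaves no open clause containing $j$. Then $C$ has been closed by the factor of $j$. By (5), the children of $j$ can be opened only by a visit to $j$. Lemma 1(a) now shows that $y_j$ never changes again, so $C$ stays closed. This case occurs at most once.

Otherwise, by Lemma 1(b), the visit leaves a child $C'$ of $j$ open. That clause stays open until the next visit to the successor $j'$ of $j$ in $C'$. So $j'$ is touched, it is a child of $C'$, and that visit is counted by $N(C',j')$. Different visits to $j$ give different visits to $j'$. By induction from the leaves,

$$N(C,j)\le1+\sum_{C'}N(C',j')\le1+\sum_{C'}(1+b(j'))\le1+b(j),$$

where the sums run over the children $C'$ of $j$ whose variable $j'$ is touched. This proves (6).

**Moves along the cycle.** Fix a chain. Call an index $i<r$ *cyclic* if $\tau_i>vm$ and $j_i,C_i,j_{i+1}$ all lie on the cycle.

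Let $C$ be a clause on the cycle. Since $l\ge3$, one of its two neighbors on the cycle has a successor $j_C$ in $C$ that differs from both. For each cyclic index with $C_i=C$, the clause $C$ is open just after a visit to that neighbor, at time $\tau_i$ or $\tau_{i+1}$. It is still open just before the next visit to $j_C$. So $j_C$ is a child of $C$, and this visit is counted by $N(C,j_C)$.

Two indices with the same clause differ by at least 2, so they give different visits. By (6), the number of cyclic indices is at most $\sum_C(1+b(j_C))\le v$, where the sum runs over the clauses that have a cyclic index.

By (5), every other index with $\tau_i>vm$ has its clause on the final part of the walk, which starts where the moves toward and along the cycle end. That part is a path, so there are at most $v$ such indices. Thus at most $2v$ of the times $\tau_i$ exceed $vm$, and $\tau_r\le3vm$.

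**Closing the remaining clauses.** After time $3vm$, the set $R$ of open clauses in the component can only shrink. Suppose that it is nonempty and unchanged during a whole sweep. Every variable of $R$ is then touched, and lies in at least two clauses of $R$ by Lemma 1(b). These clauses and variables span a subgraph with $l|R|$ edges and at most $|R|+l|R|/2<l|R|$ vertices. This is impossible in a graph with at most one cycle.

So each further sweep closes a clause as long as one is open, and $v$ further sweeps close them all. □
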